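\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{example}{Example}\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal D}\newcommand{\cA}{\mathcal A}\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}

\title{Heavy-tailed Gaussian-process regression on incoherent designs:\\
expectation propagation with averaged variances\\ is asymptotically exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

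\begin{abstract}
In this article, we determine the large-sample posterior marginals of Gaussian-process regression with Student-$t$ or symmetric $\alpha$-stable noise, in regimes where they need not concentrate. We assume that the data come from the model, that the hyperparameters are known and the prior variances bounded, and that the design is incoherent: Gaussian leave-one-out predictions put little weight on any single observation. The signal-to-noise ratio may be any constant, and the kernel matrix may be deterministic. Incoherence holds almost surely for Mat\'ern and squared-exponential kernels with iid log-concave inputs in a ball of fixed radius, however the input dimension varies with the sample size. On average over the inputs, the exact leave-one-out posteriors become Gaussian, with data-free variances that solve an explicit equation. This yields formulas for the Bayes risk and for the log marginal likelihood per observation. Further, a form of expectation propagation with averaged site variances is asymptotically exact: in large samples, $O(\log(1/\delta))$ Gaussian regressions give the posterior mean to mean squared error $\delta$. The proof combines an inequality that comes from the self-decomposability of the noise with a state evolution for deterministic matrices that requires no rate of decay of their entries.
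\end{abstract}

\section{Introduction}
Heavy-tailed observation noise is the standard way to protect a Gaussian-process (GP) surrogate against outliers. Upadhye and Mani (2026) showed that a mixing variable shared by the whole sample reveals too little for its law to be learned from one realization, while the tails of the noise can be learned. The price is a posterior that is not log-concave. They analyzed its Laplace approximation for one-dimensional inputs filling an interval, where the posterior variances tend to zero. They traced its failures on sparse data to folds of the posterior mode, and named expectation propagation (EP) as a next step.

This article is motivated by what happens when the data stay sparse. If the input dimension grows with the sample size, the posterior variances need not vanish, the marginal posteriors remain non-Gaussian, and the posterior can have exponentially many modes. EP (Minka, 2001; Opper and Winther, 2001) does not expand around a mode. It rests on the hypothesis that the \emph{cavity}, the posterior of one latent value given all the other observations, is Gaussian. EP is often very accurate (Kuss and Rasmussen, 2005), although with Student-$t$ noise it can produce negative site variances and fail to converge (Jyl\"anki et al., 2011). Dehaene and Barthelm\'e (2018) proved it exact in the large-data limit for a parameter of fixed dimension, where the Laplace approximation is exact as well.

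For posteriors that do not concentrate, the existing theory concerns linear models with random matrices. The Bayes risk is known for iid designs (Reeves and Pfister, 2019; Barbier et al., 2019); see Adomaityte et al.\ (2023) for heavy-tailed data. For rotationally invariant designs it was predicted by the replica method (Takeda et al., 2006), and the prediction was proved for special ensembles (Barbier et al., 2018) and under a high-temperature condition (Li et al., 2024). EP with averaged variances was studied by \c{C}akmak et al.\ (2016) and, with scalar variances, as orthogonal or vector approximate message passing (Ma and Ping, 2017; Rangan et al., 2019). Its error follows a deterministic recursion, called state evolution. This recursion extends to nearly deterministic matrices with entries of order $n^{-1/2+o(1)}$ (Dudeja et al., 2023; Wang et al., 2024). However, state evolution describes the algorithm and not the posterior, and for some laws the two disagree even for Gaussian designs (Barbier et al., 2019).

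Hence the form of the algorithm is not new, and our formulas are site-dependent versions of the replica prediction. What is new, to our knowledge, is that they give the \emph{exact posterior}, at every signal-to-noise ratio, for deterministic matrices and for the usual kernels in any dimension. We prove the following for well-specified models with bounded prior variances and Student-$t$, stable or similar self-decomposable noise.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item For every design, the variance equations of the algorithm have a unique positive solution, which is approached geometrically (Proposition~\ref{prop:fix}).
\item For incoherent designs, on average over the inputs, the exact cavities are asymptotically Gaussian with these variances, and the algorithm recovers them and the posterior mean. The Bayes risk is that of a regression with Gaussian noise of explicit variances (Theorem~\ref{thm:main}). This is our main result.
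\item For the same designs, the log marginal likelihood has an explicit form up to $o(n)$ (Theorem~\ref{thm:ev}).
\item Mat\'ern and squared-exponential kernels with iid log-concave inputs in a ball of fixed radius are incoherent in every dimension (Proposition~\ref{prop:inc}). So the latent predictive at a new input is asymptotically Gaussian with a data-free variance (Corollary~\ref{cor:pred}).
\item State evolution holds for deterministic matrices whose entries are small in an averaged sense, with no rate (Proposition~\ref{prop:se}).
\end{enumerate}
For practice, this means that on such designs heavy-tailed regression reduces to a few Gaussian regressions on pseudo-observations.

Section~\ref{sec:setup} describes the model, the algorithm and the designs. Section~\ref{sec:sd} proves the inequality that replaces log-concavity. Section~\ref{sec:main} contains the main theorems, and Section~\ref{sec:disc} discusses their limits. Propositions~\ref{prop:inc} and~\ref{prop:se} are proved in the Supplementary Material.

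\section{The model, the algorithm and the designs}\label{sec:setup}
In this section, we fix the setting. Let $y=f+\varepsilon\in\R^n$, where $f\sim N_n(0,K)$ with $K=K_n$ positive semi-definite, and the $\varepsilon_i$ are iid with density $p$, independent of $f$.

\emph{Assumptions.} The density $p$ and the constant $V$ do not depend on $n$.
\begin{enumerate}[label=(A\arabic*),leftmargin=2.6em]
\item\label{A:reg} $p$ is even and smooth, $p(z)\asymp(1+|z|)^{-1-\alpha}$ on $\R$ for some $\alpha>0$, and $|p^{(j)}|\le C_jp$ for every $j$.
\item\label{A:sd} The characteristic function $\hat p$ is positive and, for $\zeta\ne0$,
\[
-\zeta\,\hat p'(\zeta)/\hat p(\zeta)=\int(1-\cos\zeta u)\,\nu(u)\,du,
\]
where $\nu$ is even and positive with $\int\min(1,u^2)\nu(u)\,du<\infty$.
\item\label{A:diag} $K_{ii}\le V$ for all $i$.
\end{enumerate}
Assumption~\ref{A:sd} makes $p$ self-decomposable: for $0<c<1$, $\varepsilon_1$ has the law of $c\varepsilon_1$ plus an independent variable (Sato, 1999). Assumption~\ref{A:reg} gives
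\begin{equation}\label{eq:ratio}
p(z-x)\le C(1+|x|)^{1+\alpha}p(z)\qquad(x,z\in\R).
\end{equation}

\begin{example}[Stable and Student-$t$ noise]
Both families satisfy \ref{A:reg} and~\ref{A:sd}, at every scale. For $\hat p(\zeta)=\exp\{-|\zeta|^\alpha\}$ with $\alpha<2$, \ref{A:reg} follows from the tail expansion in Upadhye and Mani (2026, Lemma~S1), and $\nu(u)\propto|u|^{-1-\alpha}$. For $p(z)\propto(1+z^2)^{-(1+\alpha)/2}$ with $\alpha>0$, \ref{A:reg} is elementary. In terms of the Bessel functions of order $a=\alpha/2$, the formula of Grosswald (1976) gives
\[
-\frac{\zeta\hat p'(\zeta)}{\hat p(\zeta)}=\frac{|\zeta|\mathsf K_{a-1}(|\zeta|)}{\mathsf K_a(|\zeta|)}
=\frac4{\pi^2}\int_0^\infty\frac{\zeta^2}{\zeta^2+r^2}\,\frac{dr}{r\{\mathsf J_a^2(r)+\mathsf Y_a^2(r)\}} .
\]
Since $\zeta^2/(\zeta^2+r^2)=\int(1-\cos\zeta u)\frac r2e^{-r|u|}du$, this is of the form~\ref{A:sd}.
\end{example}

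We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_\HS$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms. The quadratic Wasserstein distance is $d_2$. The cavity $G_i$ is the law of $f_i$ given $y_{-i}=(y_j)_{j\ne i}$. Its mean is $m_i^*$, and $\bar f=\E(f\mid y)$.

\subsection{Expectation propagation with averaged variances}
For $v\ge0$ let $p_v=p*N(0,v)$, and put
\[
\psi_v=p_v'/p_v,\qquad J(v)=\int\psi_v^2\,p_v,\qquad T(v)=1/J(v)-v .
\]
By~\ref{A:reg}, $\psi_v$ and each of its derivatives are bounded, uniformly in $v$. For $\tau\in(0,\infty)^n$ let
\[
P(\tau)=(K+\diag\tau)^{-1},\qquad v_i(\tau)=1/P(\tau)_{ii}-\tau_i\in[0,V].
\]
Thus $v_i(\tau)$ is the cavity variance in a regression with Gaussian noise of variances $\tau$.

Let $[\,\cdot\,]_L$ denote clipping to $[-L,L]$, with $L\ge1$. The algorithm starts from $z_i^0=[y_i]_L$ and $\tau_i^0=\E[\varepsilon_1]_L^2$. For $t\ge1$, with $P=P(\tau^{t-1})$, it computes
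\begin{equation}\label{eq:alg}
\begin{aligned}
v_i^t&=v_i(\tau^{t-1}), & m_i^t&=z_i^{t-1}-(Pz^{t-1})_i/P_{ii},\\
\tau_i^t&=T(v_i^t), & z_i^t&=m_i^t-\psi_{v_i^t}(y_i-m_i^t)/J(v_i^t).
\end{aligned}
\end{equation}
The first line is Gaussian leave-one-out prediction from the pseudo-observations $z^{t-1}$, and $N(m_i^t,v_i^t)$ is the approximate cavity. Reweighting it by $p(y_i-\cdot)$ gives the approximate marginal posterior, with mean
\[
\hat f_i^t=m_i^t-v_i^t\psi_{v_i^t}(y_i-m_i^t).
\]
The second line chooses the Gaussian pseudo-observation that reproduces this mean. Standard EP would also reproduce the variance $v+v^2\psi_v'(y_i-m)$. Here we reproduce its average $v-v^2J(v)$ under the approximate predictive law of $y_i$. So $v^t$ and $\tau^t$ do not depend on $y$.

\subsection{Incoherent designs}
\begin{definition}\label{def:inc}
A sequence of vectors $\tau\in(0,\infty)^n$ is \emph{admissible} if it is obtained from $(c,\dots,c)$ by finitely many steps $\tau\mapsto(F\{v_i(\tau)\})_i$. Here $c>0$, the number of steps, and the continuous function $F:[0,\infty)\to(0,\infty)$ of each step do not depend on $n$. The sequence $(K_n)$ is \emph{incoherent} if, for every admissible $\tau$,
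\[
\frac1n\sum_{i\ne j}P(\tau)_{ij}^4\to0 .
\]
\end{definition}
The weight of observation $j$ in the prediction at $i$ is $-P_{ij}/P_{ii}$. Incoherence asks that, for most $i$, each single weight be small. The sum of their squares may stay of order one. The condition does not involve $p$, and it is unchanged when $K_n$ is multiplied by a positive constant. The vectors $\tau^t$ in~\eqref{eq:alg} are admissible.

\begin{proposition}[Examples of incoherent designs]\label{prop:inc}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Assume~\ref{A:diag}. Suppose that for every $c>0$ the matrix $P=(K_n+cI)^{-1}$ satisfies $n^{-1}\sum_{i,j}(P-n^{-1}\tr(P)I)_{ij}^4\to0$. Then $(K_n)$ is incoherent.
\item Let $k(x,x')=\kappa(|x-x'|)$ be a fixed continuous kernel that is positive definite in every dimension. Let $d_n$ be any sequence, and let $x_1,\dots,x_n$ be iid from a log-concave law on $\R^{d_n}$ supported in a ball whose radius does not depend on $n$. Then $K_n=(k(x_i,x_j))$ is incoherent almost surely.
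\end{enumerate}
\end{proposition}
Part~(a) covers deterministic matrices such as $aI+bH$, where $|b|\le a$ and $H$ is a symmetric Hadamard matrix divided by $\sqrt n$. Part~(b) covers the Mat\'ern, squared-exponential and rational quadratic kernels with uniform inputs on $[0,1]^d$ and length-scales for which $\sum_{j\le d}\ell_j^{-2}$ is bounded. For instance, take the squared-exponential kernel, $\ell_j=\sqrt d$ and $n$ proportional to $d$. Up to a term of bounded rank, $K$ is then close to a Gram matrix plus a positive multiple of $I$ (El Karoui, 2010), so the cavity variances do not vanish.

\section{Self-decomposable noise: posterior means and scores move together}\label{sec:sd}
In this section, we prove a one-dimensional identity and apply it to the variances in~\eqref{eq:alg}. For a prior $G$ on $\R$, the predictive density, its score and the posterior mean are
\[
q_G=G*p,\qquad s_G=q_G'/q_G,\qquad \mu_G(z)=q_G(z)^{-1}\int x\,p(z-x)\,G(dx).
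\]
For two priors $G$ and $H$, let $w=\log(q_H/q_G)$ and $\vartheta(x)=e^{-x}-1+x\ge0$, and define
\[
\cD(G,H)=\iint\vartheta\{w(z+u)-w(z)\}\,q_G(z)\,\nu(u)\,du\,dz .
\]

\begin{lemma}[Monotonicity]\label{lem:mono}
Assume \ref{A:reg} and~\ref{A:sd}. If $G$ and $H$ have moments of all orders, then
\[
\int(\mu_H-\mu_G)(s_H-s_G)\,q_G=\cD(G,H)\ge0 .
\]
On all pairs of laws, $\cD$ is lower semicontinuous under weak convergence, and it vanishes only if $G=H$.
\end{lemma}
\begin{proof}
Let $\cA g(z)=\frac12\int\{g(z+u)+g(z-u)-2g(z)\}\nu(u)\,du$. By~\ref{A:sd}, the integrable function $\cA p$ has Fourier transform $\zeta\hat p'(\zeta)$. Hence $(zp)'=-\cA p$. Put $r_G=G*(zp)$. Then $r_G'=-\cA q_G$, $r_G$ vanishes at infinity, and $\mu_G=z-r_G/q_G$.

By \eqref{eq:ratio} and~\ref{A:reg}, the functions $\mu_G$, $\mu_H$, $w$, $w'=s_H-s_G$ and $w''$ are bounded. Integrating by parts on $[-M,M]$ and letting $M\to\infty$,
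\[
\int(\mu_H-\mu_G)\,w'q_G=\int\{r_G\,w'+r_H\,(e^{-w})'\}=\int\{w\,\cA q_G+e^{-w}\cA q_H\}.
\]
By Fubini's theorem, this equals $\int\{q_G\,\cA w+q_H\,\cA e^{-w}\}$, which is $\cD(G,H)$ because $q_H=q_Ge^w$.

Weak convergence of priors gives pointwise convergence of their predictive densities, so Fatou's lemma gives the semicontinuity. If $\cD(G,H)=0$, then $w$ is constant and $q_G=q_H$. Since $\hat p>0$, $G=H$.
\end{proof}

The left side is, up to sign, the derivative of a relative entropy with respect to the logarithm of the noise scale. Johnson (2013) found such an inner product in his de Bruijn identity for stable laws. What we need is its sign for all pairs of priors.

The Gaussian prior gives the opposite sign. Let $\pi(y)=\E\prod_ip(y_i-f_i)$ be the marginal likelihood, and let $s=\nabla\log\pi$. Then
\begin{equation}\label{eq:exact}
\bar f_i=\mu_{G_i}(y_i),\qquad s_i=s_{G_i}(y_i)=\E\{\psi_0(\varepsilon_i)\mid y\},\qquad \bar f=-Ks .
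\end{equation}
The first two identities are Bayes' rule, and the last is Gaussian integration by parts.

\begin{remark}[No spurious solutions]\label{rem:unique}
Let $H_i$ be laws with all moments that depend only on $y_{-i}$. Suppose that $\tilde f_i=\mu_{H_i}(y_i)$ and $\tilde s_i=s_{H_i}(y_i)$ satisfy $\tilde f=-K\tilde s$. Then
\[
0\le\sum_i\E\,\cD(G_i,H_i)=-\E(\tilde s-s)^\top K(\tilde s-s)\le0,
\]
so $H_i=G_i$ almost surely. The equation for the posterior mode has the same form, but lacks the leave-one-out property and can have many solutions. The proof of Theorem~\ref{thm:main} is an approximate version of this argument.
\end{remark}

\begin{proposition}[The variance equations]\label{prop:fix}
Assume \ref{A:reg}--\ref{A:diag}. The function $T$ is positive and non-decreasing. The equations
\begin{equation}\label{eq:fix}
v_i=v_i(\tau),\qquad\tau_i=T(v_i)\qquad(i=1,\dots,n)
\end{equation}
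have a unique solution $(v^*,\tau^*)$ with $\tau^*\in(0,\infty)^n$. There are $C$ and $\theta\in(0,1)$, depending only on $p$ and $V$, such that $\max_i|v_i^t-v_i^*|\le C\theta^t$ for all $t\ge1$ and $L\ge1$.
\end{proposition}
\begin{proof}
Let $U\sim p_v$. We have $\E\psi_v'(U)=-J(v)$ and the classical identity $J'(v)=-\E\psi_v'(U)^2$ (McKean, 1966). Hence $T'=\Var\{\psi_v'(U)\}/J^2\ge0$, and $T(0)=1/J(0)>0$.

Apply Lemma~\ref{lem:mono} to $G=N(0,v)$ and $H=N(a,v)$, for which $s_H(z)=\psi_v(z-a)$ and $\mu_H=a-vs_H$. Divide by $a^2$ and let $a\to0$. By dominated convergence and Fatou's lemma,
\[
J+vJ'=-\E\big[\{1+v\psi_v'(U)\}\psi_v'(U)\big]\ge\frac12\int\E\{\psi_v(U+u)-\psi_v(U)\}^2\nu(u)\,du>0 .
\]
Since $T-vT'=(J+vJ')/J^2$, continuity gives $vT'/T\le\theta<1$ on $[0,V]$.

Now $v_i(\tau)$ is the minimum of $\Var(f_i-b^\top f)+\sum_jb_j^2\tau_j$ over vectors $b$ with $b_i=0$. So it is non-decreasing in $\tau$, and $v_i(\lambda\tau)\le\lambda v_i(\tau)$ for $\lambda\ge1$. Therefore $\tau\mapsto(T\{v_i(\tau)\})_i$ contracts the metric $\max_i|\log(\tau_i/\tilde\tau_i)|$ by the factor $\theta$. Its range lies in $[T(0),T(V)]^n$, and the claims follow from Banach's fixed-point theorem.
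\end{proof}

\section{Incoherent designs: the algorithm is asymptotically exact}\label{sec:main}
In this section, we identify the exact cavities and draw the consequences for the risk, the marginal likelihood and prediction.

\begin{theorem}[Gaussian cavities and exactness]\label{thm:main}
Assume \ref{A:reg}--\ref{A:diag}, and let $(K_n)$ be incoherent. Then, as $n\to\infty$:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\displaystyle\frac1n\sum_i\E\,d_2^2\{G_i,N(m_i^*,v_i^*)\}\to0$;
\item $\displaystyle\frac1n\sum_i\Big|\E\Var(f_i\mid y)-\frac{v_i^*\tau_i^*}{v_i^*+\tau_i^*}\Big|\to0$;
\item for every $t\ge1$, with $C$ and $\theta<1$ depending only on $p$ and $V$,
\[
\limsup_{L\to\infty}\,\limsup_{n\to\infty}\ \frac1n\sum_i\E\Big[(\hat f_i^t-\bar f_i)^2+d_2^2\{G_i,N(m_i^t,v_i^t)\}\Big]\le C\theta^t .
\]
\end{enumerate}
\end{theorem}
The ratio in (ii) is the posterior variance of $f_i$ under Gaussian noise with variances $\tau^*$. Where $v_i^*$ is near zero, $\tau_i^*$ is near the inverse Fisher information $1/J(0)$ of the noise, as classical theory suggests. Otherwise it is larger, because uncertainty about $f_i$ makes outliers harder to recognize.

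The proof uses a description of the errors $X^t=f-m^t$ and $\xi^t=z^t-f$ of the algorithm. Write $f=K^{1/2}Z$ with $Z$ standard Gaussian. In the next proposition and in the proof of Theorem~\ref{thm:main}, $o(1)$ denotes a quantity that vanishes when $n\to\infty$ and then $L\to\infty$, with $t$ fixed, and $o(n)=n\,o(1)$.

\begin{proposition}[State evolution]\label{prop:se}
Under the conditions of Theorem~\ref{thm:main}, for every $t\ge1$:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\sum_id_2^2\{\mathrm{law}(X_i^t),N(0,v_i^t)\}=o(n)$;
\item $\sum_i\E\Var(X_i^t\mid Z,\varepsilon_{-i})=o(n)$;
\item for deterministic matrices $M$ of bounded operator norm, $\E\,Z^\top M\xi^t=o(n)$ and $\E\,(\xi^t)^\top M\xi^t=\tr(M\diag\tau^t)+o(n)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t$ and omit it from the notation. Put $\hat s_i=\psi_{v_i}(y_i-m_i)$, $\bar m_i=\E(m_i\mid y_{-i})$ and $H_i=N(\bar m_i,v_i)$.

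\emph{Step 1: $m_i$ almost ignores $y_i$.} Let $\varepsilon'\sim p$ be independent of everything else. Let $m_i'$ and $m_i''$ be the values of $m_i$ when $y_i$ is replaced by $\varepsilon'$ and by $f_i+\varepsilon'$, respectively. Then $\E(m_i-m_i'')^2=2\E\Var(X_i\mid Z,\varepsilon_{-i})$. On $\{|f_i|\le R\}$, \eqref{eq:ratio} bounds the conditional density of $\varepsilon'$ by $C(1+R)^{1+\alpha}$ times that of $f_i+\varepsilon'$. Since $[m_i']_R$ is a function of $(y_{-i},\varepsilon')$,
\begin{align*}
\E(m_i-\bar m_i)^2&\le\E(m_i-[m_i']_R)^2\\
&\le2\E(|m_i|-R)_+^2+8R^2\Pr(|f_i|>R)+C(1+R)^{1+\alpha}\E(m_i-m_i'')^2 .
\end{align*}
Average over $i$. The last term is $o(1)$ by Proposition~\ref{prop:se}(b). The first two are small for large $R$, by part~(a) and $m_i=f_i-X_i$. Hence
\begin{equation}\label{eq:loo}
\E|m-\bar m|^2=o(n).
\end{equation}
By Lemma~\ref{lem:mono}, applied conditionally on $y_{-i}$, and by~\eqref{eq:exact},
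\[
\E\,\cD(G_i,H_i)=\E\{\mu_{H_i}(y_i)-\bar f_i\}\{s_{H_i}(y_i)-s_i\}.
\]
Both factors are Lipschitz in $\bar m_i$. So \eqref{eq:loo} gives
\begin{equation}\label{eq:D}
\sum_i\E\,\cD(G_i,H_i)=\E(\hat f-\bar f)^\top(\hat s-s)+o(n).
\end{equation}

\emph{Step 2: evaluation of the right side.} By~\eqref{eq:exact} and $\E f_i\psi_0(\varepsilon_i)=0$,
\[
\E(\hat f_i-\bar f_i)(\hat s_i-s_i)=\E(\hat f_i-f_i)\{\hat s_i-\psi_0(\varepsilon_i)\}+\E\bar f_is_i .
\]
Here $\hat s_i=\psi_{v_i}(X_i+\varepsilon_i)$ and $\hat f_i-f_i=-X_i-v_i\hat s_i$. By Proposition~\ref{prop:se}(b), we may replace $X_i$ by $\E(X_i\mid Z,\varepsilon_{-i})$, which is independent of $\varepsilon_i$. By part~(a), we may then take its law to be $N(0,v_i)$. The total error is $o(n)$.

For $X\sim N(0,v)$ independent of $\varepsilon_1$, and $U=X+\varepsilon_1$,
\[
\E X\psi_v(U)=-vJ(v),\qquad\E\psi_v(U)\psi_0(\varepsilon_1)=J(v),\qquad\E X\psi_0(\varepsilon_1)=0 .
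\]
Together with $\bar f=-Ks$ and~\eqref{eq:D}, these give
\begin{align}
\sum_i\E\,\cD(G_i,H_i)&=\sum_iv_iJ(v_i)-\E\,s^\top Ks+o(n),\label{eq:balance}\\
\E|\hat f-f|^2&=\sum_i\{v_i-v_i^2J(v_i)\}+o(n).\label{eq:risk}
\end{align}

\emph{Step 3: a Cram\'er--Rao bound.} Let $P=P(\tau^t)$, and expand $\E(s+Pz)^\top K(s+Pz)\ge0$. Since $z$ is a function of $y$ and $Ks=-\E(f\mid y)$,
\[
\E\,s^\top Ks\ge2\E f^\top Pz-\E\,z^\top PKPz .
\]
Substitute $z=K^{1/2}Z+\xi$. We have $\|K^{1/2}PK^{1/2}\|\le1$ and $\|K^{1/2}P\|^2\le1/T(0)$, so Proposition~\ref{prop:se}(c) applies to every term that contains $\xi$. The right side is therefore
\[
2\tr(PK)-\tr\{PKP(K+\diag\tau^t)\}+o(n)=\tr(PK)+o(n).
\]
Moreover,
\[
\tr(PK)=\sum_i(1-\tau_i^tP_{ii})=\sum_i\frac{v_i^{t+1}}{v_i^{t+1}+\tau_i^t},\qquad v_i^tJ(v_i^t)=\frac{v_i^t}{v_i^t+\tau_i^t}.
\]
By Proposition~\ref{prop:fix}, $|v_i^{t+1}-v_i^t|\le C\theta^t$. So \eqref{eq:balance} yields
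\begin{equation}\label{eq:small}
0\le\frac1n\sum_i\E\,\cD(G_i,H_i)\le C\theta^t+o(1).
\end{equation}
Putting this back into~\eqref{eq:balance} and letting $t\to\infty$, we also obtain
\begin{equation}\label{eq:fisher}
\frac1n\Big\{\E\,s^\top Ks-\sum_iv_i^*J(v_i^*)\Big\}\to0\qquad(n\to\infty).
\end{equation}

\emph{Step 4: proof of (i).} Fix $\eta,R>0$. Consider the pairs $(G,N(a,v))$ with $\int x^4dG\le R$, $|a|\le R$, $v\le V$ and $d_2\{G,N(a,v)\}\ge\eta$. They form a $d_2$-compact set, so by Lemma~\ref{lem:mono} $\cD\ge\delta(\eta,R)>0$ on it. For a uniformly chosen index $i$, \eqref{eq:small} and Markov's inequality give
\[
\Pr\{d_2(G_i,H_i)\ge\eta\}\le C\theta^t/\delta(\eta,R)+C/R+o(1).
\]
Off this event $|m_i^*-\bar m_i|<\eta$, and so $d_2\{G_i,N(m_i^*,v_i^*)\}\le2\eta+C\theta^{t/2}$. This last distance depends on neither $t$ nor $L$. Letting $t\to\infty$ and then $R\to\infty$ shows that it tends to zero in probability. Its fourth moment is bounded, because $\E f_i^4\le3V^2$. This gives (i).

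\emph{Step 5: proof of (ii) and (iii).} We have $\E\Var(f_i\mid y)=\E\rho(G_i)$, where
\[
\rho(G)=\int\Big\{\int x^2p(z-x)\,G(dx)-\mu_G(z)^2q_G(z)\Big\}dz .
\]
Under $d_2$-convergence of $G$, the integrand converges pointwise. It lies between zero and its first term, whose integral $\int x^2dG$ converges. So $\rho$ is $d_2$-continuous. It is also translation invariant, $\rho(G)\le\int x^2dG$, and $\rho\{N(0,v)\}=v-v^2J(v)=vT(v)/\{v+T(v)\}$. Hence (i) and uniform integrability give (ii).

Next, $\E|\hat f-\bar f|^2=\E|\hat f-f|^2-\E|\bar f-f|^2$. This is at most $C\theta^tn+o(n)$ by \eqref{eq:risk}, (ii) and Proposition~\ref{prop:fix}. In the same way, by \eqref{eq:loo}, Proposition~\ref{prop:se}(a) and (i),
\[
\E|\bar m-m^*|^2=\E|\bar m-f|^2-\E|m^*-f|^2=\sum_i(v_i^t-v_i^*)+o(n).
\]
With \eqref{eq:loo}, (i) and the triangle inequality for $d_2$, this gives (iii).
\end{proof}

As in the area arguments of coding theory (M\'easson et al., 2008), optimality follows here because two bounds meet. Self-decomposability makes them meet at a single noise level, and no random ensemble of designs is needed.

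\begin{theorem}[The marginal likelihood]\label{thm:ev}
Let $\mathcal H(v)=-\int p_v\log p_v$. Under the conditions of Theorem~\ref{thm:main}, $n^{-1}\{\log\pi(y)+\mathcal F_n\}\to0$ in $L^2$, where
\[
\mathcal F_n=\frac12\log\det(K+\diag\tau^*)+\sum_i\Big\{\mathcal H(v_i^*)+\frac12\log J(v_i^*)\Big\}.
\]
\end{theorem}
\begin{proof}
Replace $K$ by $aK$ with $0\le a\le1$, and let $S_n(a)=-\E\log\pi(y)$. At $a=0$ we have $v^*=0$ and $S_n=\mathcal F_n=n\mathcal H(0)$. By de Bruijn's identity, $S_n'(a)=\frac12\E\,s^\top Ks$.

The solution of~\eqref{eq:fix} is differentiable in $a>0$, being the fixed point of a smooth contraction, and it is continuous at $a=0$. It satisfies $P_{ii}=J(v_i^*)$, where $P=(aK+\diag\tau^*)^{-1}$. Regard $\mathcal F_n$ as a function of $a$ and $v$, with $\tau_i=T(v_i)$. Since $\mathcal H'=J/2$, its derivative in $v_i$ at the solution is $\frac12(JT'+J+J'/J)=0$. Hence
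\[
\mathcal F_n'(a)=\frac12\tr(KP)=\frac1{2a}\sum_iv_i^*J(v_i^*).
\]
By~\eqref{eq:fisher} for the incoherent sequence $aK_n$, $n^{-1}\{S_n'(a)-\mathcal F_n'(a)\}\to0$ for each $a>0$. Both derivatives lie in $[0,nVJ(0)/2]$, because $\E\,ss^\top\preceq J(0)I$ and $P\preceq J(0)I$. Integrating over $a$ gives $n^{-1}\{S_n(1)-\mathcal F_n(1)\}\to0$.

By~\eqref{eq:ratio}, changing one $y_i$ by $u$ changes $\log\pi(y)$ by at most $C+C\log(1+|u|)$. The Efron--Stein inequality in $\varepsilon$ and the Gaussian Poincar\'e inequality in $Z$ then give $\Var\log\pi(y)\le Cn+\E\,s^\top Ks\le Cn$.
\end{proof}

\begin{corollary}[Prediction in any dimension]\label{cor:pred}
Assume \ref{A:reg} and~\ref{A:sd}, and let the kernel and inputs be as in Proposition~\ref{prop:inc}(b). Then Theorems~\ref{thm:main} and~\ref{thm:ev} hold for almost all inputs. Moreover, the predictive law $G_n$ of $f(x_n)$ given $y_1,\dots,y_{n-1}$ satisfies $\E\,d_2^2\{G_n,N(m_n^*,v_n^*)\}\to0$, where the expectation is also over the inputs.
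\end{corollary}
\begin{proof}
The average in Theorem~\ref{thm:main}(i) is bounded, so its expectation over the inputs tends to zero. By exchangeability and the uniqueness of $v^*$, all its terms have the same expectation.
\end{proof}
The improvement over an incumbent is a Lipschitz function of $f(x_n)$. So at a random new input the exact expected improvement is asymptotically given by the Gaussian formula, with a variance that does not depend on the responses.

\begin{remark}[Scope]\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{The posterior is not Gaussian.} The marginal posterior of $f_i$ is $G_i$ reweighted by $p(y_i-\cdot)$. Already for the incoherent matrix $K=VI$ with $V$ large, a positive fraction of these marginals are multimodal, and the posterior has exponentially many modes.
\item \emph{A condition on the design is needed.} Let $K$ be block diagonal, with $2\times2$ blocks whose entries all equal $V$. Then $G_i$ is $N(0,V)$ reweighted by the likelihood of one other observation, for every $n$. So Theorem~\ref{thm:main}(i) fails.
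\end{enumerate}
\end{remark}

\section{Concluding remarks}\label{sec:disc}
In this article, we proved the Gaussian-cavity hypothesis of EP for well-specified GP regression with Student-$t$ or stable noise on incoherent designs. The two main assumptions have separate roles. Incoherence makes the errors of the algorithm Gaussian and nearly independent of the local noise. Self-decomposability then forces its output to agree with the exact posterior.

\paragraph{What is not shown.} The guarantees are averages over the inputs and over data drawn from the model, and we give no rate in $n$. They concern the iteration~\eqref{eq:alg}, not EP with data-dependent site variances. They do not cover inputs chosen adaptively, as in the later steps of Bayesian optimization.

\paragraph{Open problems.}
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item Whether standard EP has a fixed point close to the output of~\eqref{eq:alg}.
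\item The fluctuations of $\log\pi(y)$, and the efficient information for the tail index, when $v^*$ does not vanish.
\item The behavior of~\eqref{eq:alg} under a misspecified kernel or noise law.
\end{enumerate}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Adomaityte, U., Defilippis, L., Loureiro, B. and Sicuro, G. (2023). High-dimensional robust regression under heavy-tailed data: asymptotics and universality. arXiv:2309.16476.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci. USA} 116.

Barbier, J., Macris, N., Maillard, A. and Krzakala, F. (2018). The mutual information in random linear estimation beyond i.i.d. matrices. \emph{Proc. IEEE Int. Symp. Inform. Theory}.

\c{C}akmak, B., Opper, M., Fleury, B. H. and Winther, O. (2016). Self-averaging expectation propagation. arXiv preprint.

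Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143.

Dehaene, G. and Barthelm\'e, S. (2018). Expectation propagation in the large data limit. \emph{J. R. Stat. Soc. B} 80.

Dudeja, R., Lu, Y. M. and Sen, S. (2023). Universality of approximate message passing with semirandom matrices. \emph{Ann. Probab.} 51.

El Karoui, N. (2010). The spectrum of kernel random matrices. \emph{Ann. Statist.} 38.

Grosswald, E. (1976). The Student $t$-distribution of any degree of freedom is infinitely divisible. \emph{Z. Wahrsch. Verw. Gebiete} 36.

Johnson, O. (2013). A de Bruijn identity for symmetric stable laws. arXiv:1310.2045.

Jyl\"anki, P., Vanhatalo, J. and Vehtari, A. (2011). Robust Gaussian process regression with a Student-$t$ likelihood. \emph{J. Mach. Learn. Res.} 12.

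Kuss, M. and Rasmussen, C. E. (2005). Assessing approximate inference for binary Gaussian process classification. \emph{J. Mach. Learn. Res.} 6.

Li, Y., Fan, Z., Sen, S. and Wu, Y. (2024). Random linear estimation with rotationally-invariant designs: asymptotics at high temperature. \emph{IEEE Trans. Inform. Theory} 70.

Ma, J. and Ping, L. (2017). Orthogonal AMP. \emph{IEEE Access} 5.

McKean, H. P. (1966). Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. \emph{Arch. Rational Mech. Anal.} 21.

M\'easson, C., Montanari, A. and Urbanke, R. (2008). Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. \emph{IEEE Trans. Inform. Theory} 54.

Minka, T. P. (2001). Expectation propagation for approximate Bayesian inference. \emph{Proc. Uncertainty in Artificial Intelligence}.

Opper, M. and Winther, O. (2001). Adaptive and self-averaging Thouless--Anderson--Palmer mean-field theory for probabilistic modeling. \emph{Phys. Rev. E} 64.

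Rangan, S., Schniter, P. and Fletcher, A. K. (2019). Vector approximate message passing. \emph{IEEE Trans. Inform. Theory} 65.

Reeves, G. and Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans. Inform. Theory} 65.

Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39.

Takeda, K., Uda, S. and Kabashima, Y. (2006). Analysis of CDMA systems that are characterized by eigenvalue spectrum. \emph{Europhys. Lett.} 76.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8.

Upadhye, N. S. and Mani, R. K. (2026). Heavy tails in Gaussian-process surrogates: process-level profiling degeneracy versus observation-level identifiability. arXiv preprint, November 2026.

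Wang, T., Zhong, X. and Fan, Z. (2024). Universality of approximate message passing algorithms and tensor networks. \emph{Ann. Appl. Probab.} 34.
\par\endgroup

\clearpage
\setcounter{section}{0}\setcounter{lemma}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large Supplementary Material\end{center}

\section{State evolution: proof of Proposition~\ref{prop:se}}
In this section, we first treat a smoothed version of the algorithm and then remove the smoothing.

A sequence of random $n\times n$ matrices $W$ is called \emph{flat} if $\|W\|$ is bounded by a constant and $\sum_{i,j}\E W_{ij}^4=o(n)$. A convergence holds \emph{for most $i$} if it holds uniformly over $i$ outside a deterministic set of size $o(n)$. For bounded non-negative quantities, convergence to zero for most $i$ is the same as convergence to zero on average.

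Let $P^t=P(\tau^t)$, let $\Lambda^t$ be the diagonal matrix with entries $1/P_{ii}^t$, and put
\[
B^t=I-\Lambda^tP^t,\qquad A^t=\Lambda^tP^tK^{1/2}.
\]
Then $m^{t+1}=B^tz^t$, and so
\begin{equation}\label{eq:rec}
X^{t+1}=A^tZ-B^t\xi^t .
\end{equation}
For fixed $L$, $\|A^t\|$ is bounded. The norm $\|B^t\|$ is bounded uniformly in $L\ge1$ too, because $\tau^0$ is a constant vector bounded away from zero. The diagonal of $B^t$ is zero, so $B^t$ is flat by incoherence. With $\Gamma^t=\diag\tau^t$,
\begin{equation}\label{eq:cov}
A^t(A^t)^\top+B^t\Gamma^t(B^t)^\top=\Lambda^tP^t\Lambda^t-\Lambda^tP^t\Gamma^t-\Gamma^tP^t\Lambda^t+\Gamma^t .
\end{equation}
This matrix has diagonal $v^{t+1}$, and its off-diagonal part is flat.

\begin{lemma}[Smooth state evolution]\label{lem:se}
Fix $L$, and let $\omega=(Z,g)$ be standard Gaussian in $\R^{2n}$. For $t\ge0$, let $\phi_i^t:\R^2\to\R$ be odd $C^2$ functions whose first and second derivatives are bounded uniformly in $i$ and $n$. Suppose that $\phi_i^0(x,g)$ does not depend on $x$ and has variance $\tau_i^0$ under $g\sim N(0,1)$. For $t\ge1$, suppose that
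\[
\E\,\partial_x\phi_i^t=0,\qquad\E(\phi_i^t)^2=\tau_i^t\qquad\text{under }N(0,v_i^t)\otimes N(0,1).
\]
Define $\xi_i^t=\phi_i^t(X_i^t,g_i)$, and $X^{t+1}$ by~\eqref{eq:rec}. Then, for each $t\ge1$, as $n\to\infty$:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item for most $i$, the $d_2$-distance from the law of $(X_i^t,g_i)$ to $N(0,v_i^t)\otimes N(0,1)$ tends to zero, and $\E(\partial X_i^t/\partial g_i)^2\to0$;
\item $\|\E\,\xi^t(\xi^t)^\top-\Gamma^t\|_\HS^2+\|\E\,\xi^tZ^\top\|_\HS^2=o(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Constants may depend on $t$ but not on $n$. The vectors $X^t$ and $\xi^t$ are odd Lipschitz functions of $\omega$. So they are centered, their coordinates have bounded moments of all orders, and their covariance matrices have bounded norm, by the Poincar\'e inequality. The matrices $D^t=\diag\{\partial_x\phi_i^t(X_i^t,g_i)\}$ are bounded, and their differentials satisfy $\|dD^t\|_\HS\le C|d\omega|$.

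For a deterministic flat matrix $B$ and $0\le r\le t$, put
\[
W^{t,r}(B)=B\,D^tB^{t-1}\,D^{t-1}B^{t-2}\cdots D^{r+1}B^r,\qquad W^{t,t}(B)=B .
\]
Up to sign, this is the derivative of $B\xi^t$ with respect to $\xi^r$. Let $(\mathrm F_t)$ be the statement that all these matrices are flat, for every such $B$.

\emph{Step 1: $(\mathrm F_t)$ gives asymptotic normality.} Let $Y=B\xi^t$ and $\lambda_i=\max_{r,j}|W^{t,r}(B)_{ij}|$. Under $(\mathrm F_t)$, $\E\lambda_i^4\to0$ for most $i$. Let $\partial_e$ be the derivative along a unit vector $e\in\R^{2n}$, and put $\eta_j^r=(\partial_eX_j^r,\partial_eg_j)^\top$, with $X^0=0$. By the chain rule,
\[
\frac{\partial Y_i}{\partial g_j}=\sum_r\pm W^{t,r}(B)_{ij}\,\partial_g\phi_j^r,\qquad
\partial_e^2Y_i=\sum_{r,j}\pm W^{t,r}(B)_{ij}\,(\eta_j^r)^\top\nabla^2\phi_j^r\,\eta_j^r .
\]
Since $\sum_j|\eta_j^r|^2\le C$,
\begin{equation}\label{eq:hess}
\max_j|\partial Y_i/\partial g_j|+\|\nabla^2Y_i\|\le C\lambda_i .
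\end{equation}
In particular $\max_j|\Cov(Y_i,g_j)|\le C\E\lambda_i$.

We use the second-order Poincar\'e inequality (Chatterjee, 2009, Theorem~2.2). If a $C^2$ function $h(\omega)$ has a finite fourth moment and variance $\sigma^2>0$, then its total-variation distance to the normal law with the same mean and variance is at most
\[
2\sqrt5\,\sigma^{-2}(\E|\nabla h|^4)^{1/4}(\E\|\nabla^2h\|^4)^{1/4}.
\]
Take a fixed number of centered functions of $\omega$ with bounded gradients and with $\E\|\nabla^2h\|^4\to0$. By this inequality and the Cram\'er--Wold device along subsequences, their joint law is at $d_2$-distance $o(1)$ from the Gaussian law with the same covariance. By~\eqref{eq:hess}, this applies to most $Y_i$, to most $X_i^{t+1}$ and to linear functions of $\omega$ with bounded gradient.

\emph{Step 2: if $(\mathrm F_{t-1})$ holds and $\E D_{ll}^t\to0$ for most $l$, then $(\mathrm F_t)$ holds.} For $r<t$ write $W=W^{t,r}(B)=BD^tW'$, with $W'=W^{t-1,r}(B^{t-1})$. Let $W^{\circ3}$ be the entrywise cube of $W$, so that $\|W^{\circ3}\|\le\|W\|^3$. Then
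\[
\sum_{i,j}W_{ij}^4=\sum_lD_{ll}^tU_l,\qquad U_l=u^\top W^{\circ3}u',
\]
where $u$ is the $l$th column of $B$ and $u'$ is the $l$th row of $W'$. The $U_l$ are bounded, and
\[
dU_l=3\sum_{i,j}u_iW_{ij}^2u_j'\,dW_{ij}+u^\top W^{\circ3}du' .
\]
We have $\|dW\|_\HS\le C|d\omega|$ and $\sum_{i,j}u_i^2W_{ij}^4(u_j')^2\le C\max_iu_i^2$. So the first term is at most $C\max_i|u_i|\,|d\omega|$.

For the second term, differentiate the factor $D^k$ of $W'$, where $r<k<t$. The product to its left is $W^{t-1,k}(B^{t-1})$. Hence $|du'|\le C\lambda_l'|d\omega|$, with $\lambda_l'=\max_{k,j}|W^{t-1,k}(B^{t-1})_{lj}|$. The Poincar\'e inequality now gives
\[
\Var U_l\le C\max_iB_{il}^2+C\E(\lambda_l')^2,
\]
which tends to zero for most $l$. Finally, $|\E D_{ll}^tU_l|\le C|\E D_{ll}^t|+C(\Var U_l)^{1/2}$. So $W$ is flat.

\emph{Step 3: induction.} Both $(\mathrm F_0)$ and (b) at $t=0$ are immediate. Assume $(\mathrm F_{t-1})$ and (b) at $t-1$. Then $\Cov(X^t)$ differs from the matrix~\eqref{eq:cov} at time $t-1$ by $o(\sqrt n)$ in Hilbert--Schmidt norm. So, for most $i$,
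\[
\Var X_i^t-v_i^t\to0,\qquad\max_{j\ne i}|\Cov(X_i^t,X_j^t)|\to0 .
\]
With Step~1 this gives (a). It follows that $\E D_{ii}^t\to0$ for most $i$, and Step~2 gives $(\mathrm F_t)$.

Step~1 also shows that $(X_i^t,g_i)$ and $(X_j^t,g_j)$ are asymptotically independent, uniformly over distinct $i,j$ outside a set of size $o(n)$. So the entries of
\[
B=\E\,\xi^t(\xi^t)^\top-\Gamma^t
\]
tend to zero uniformly outside $o(n)$ rows and columns. Since $\|B\|$ is bounded, $B$ is flat. We may therefore apply $(\mathrm F_t)$ and Step~1 to $Y=B\xi^t$. For most $i$, the triple $(X_i^t,g_i,Y_i)$ is asymptotically Gaussian, and Gaussian integration by parts gives
\[
\E\,\xi_i^tY_i=\E(\partial_x\phi_i^t)\Cov(X_i^t,Y_i)+\E(\partial_g\phi_i^t)\Cov(g_i,Y_i)+o(1)=o(1).
\]
Hence $\|B\|_\HS^2=\sum_i\E\,\xi_i^tY_i-\sum_iB_{ii}\tau_i^t=o(n)$.

The same computation applies with $e^\top Z$ in place of $Y_i$, for any unit vector $e$, which may depend on $i$. So the $i$th row of $\E\,\xi^tZ^\top$ tends to zero in norm for most $i$. This gives (b) at $t$.
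\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:se}]
Write $\varepsilon_i=Q(g_i)$, where $Q$ is the odd, smooth quantile transform, and put $h_v=-\psi_v/J(v)$. The errors of the algorithm satisfy~\eqref{eq:rec} with
\[
\xi_i^0=[y_i]_L-f_i,\qquad\xi_i^t=h_{v_i^t}(X_i^t+\varepsilon_i)-X_i^t\quad(t\ge1).
\]
For $X\sim N(0,v)$ independent of $\varepsilon_1$, we have $\E h_v'(X+\varepsilon_1)=1$ and $\E\{h_v(X+\varepsilon_1)-X\}^2=T(v)$.

Let $Q_M$ be odd and smooth, with bounded derivatives, and equal to $Q$ on $[-M,M]$. For $t\ge1$ put
\[
\phi_i^t(x,g)=a\big[h_{v_i^t}\{x+Q_M(g)\}-bx\big],
\]
with $b$ and then $a>0$ chosen to satisfy the two conditions of Lemma~\ref{lem:se}. Since $h_v$ and $h_v'$ are bounded, $a,b\to1$ as $M\to\infty$, uniformly in $v_i^t\in[0,V]$. Let $\phi_i^0$ be an odd smooth function of $g$, with bounded derivatives and variance $\tau_i^0$, that converges in $L^2$ to $[Q(g)]_L$ as $M\to\infty$. Note also that
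\[
\E\big([y_i]_L-f_i-[\varepsilon_i]_L\big)^2\le\E f_i^2\,\mathbf 1\{|f_i|+|\varepsilon_i|>L\}\to0
\]
as $L\to\infty$, uniformly in $i$ and $n$.

The maps $x\mapsto h_v(x+\varepsilon_i)-x$ and $\xi\mapsto B^t\xi$ are Lipschitz, with constants that do not depend on $n$, $M$ or $L$. By induction on $t$, the true and the smoothed versions of $(X^t,\xi^t)$ therefore approach each other in the norm $(n^{-1}\E|\cdot|^2)^{1/2}$ when $n\to\infty$, $M\to\infty$ and $L\to\infty$, in this order.

For the smoothed version, parts (a) and~(c) follow from Lemma~\ref{lem:se}. Part~(b) follows from the same lemma and the Poincar\'e inequality in $g_i$. All three statements are preserved under approximation in this norm.
\end{proof}

\section{Incoherent designs: proof of Proposition~\ref{prop:inc}}
In this section, we verify Definition~\ref{def:inc} for the two classes of designs.

\emph{Stability.} Let $K$ and $\tilde K$ have diagonals at most $V+1$, and let $\tau,\tilde\tau\in[a,b]^n$ with $a>0$. The resolvent identity and $\|M\|_\HS^2\le\|M\|\,\|M\|_1$ give
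\begin{equation}\label{eq:stab}
\|P(\tau)-\tilde P(\tilde\tau)\|_\HS^2+|v(\tau)-\tilde v(\tilde\tau)|^2\le C\big(\|K-\tilde K\|_1+|\tau-\tilde\tau|^2\big).
\end{equation}
Each $F$ in Definition~\ref{def:inc} is uniformly continuous on $[0,V+1]$. Also, $\sum_{i,j}M_{ij}^4\le\|M\|^2\|M\|_\HS^2$. Induction on the number of steps then has two consequences. First, it suffices to check the definition for countably many choices of $c$ and of Lipschitz functions $F$. Second, $(K_n)$ is incoherent if, for every $\delta>0$, it is within $\delta n$ in trace norm of an incoherent sequence with diagonals at most $V+1$.

\begin{proof}[Proof of Proposition~\ref{prop:inc}(a)]
By~\eqref{eq:stab}, the hypothesis holds uniformly over $c$ in compact subsets of $(0,\infty)$. Suppose that $\tau$ is within $o(\sqrt n)$ of a constant vector. Then $P(\tau)$ is a multiple of $I$ plus a flat matrix, by~\eqref{eq:stab}. So $(F\{v_i(\tau)\})_i$ is again within $o(\sqrt n)$ of a constant vector. The claim follows by induction.
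\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inc}(b)]
Here $V=\kappa(0)$, and we may center the ball at the origin.

\emph{Reduction to polynomial kernels.} By Schoenberg (1938), $\kappa(r)=\int e^{-ur^2}\varpi(du)$ for a finite measure $\varpi$ on $[0,\infty)$. So $k$ has the feature map
\[
x\mapsto\Big(e^{-u|x|^2}(2u)^{j/2}x^{\otimes j}/\sqrt{j!}\Big)_{u\ge0,\ j\ge0}.
\]
Truncate $u$ and $j$, and replace the exponential by a Taylor polynomial. This gives a polynomial map $\Phi$ that is within $\delta$ of the feature map on the ball, with a degree that depends on $\delta$ but not on $d_n$. The two kernel matrices differ by at most $n\delta(2\sqrt V+\delta)$ in trace norm. Hence we may assume that $k(x,x')=\Phi(x)^\top\Phi(x')$, with $\Phi$ a polynomial of bounded degree and $|\Phi|^2\le V+1$.

\emph{Notation.} Write $Y\prec n^{-\beta}$ if $(\E|Y|^q)^{1/q}=O(n^{-\beta+\epsilon})$ for all $q\ge1$ and $\epsilon>0$. This relation is preserved by maxima over polynomially many identically distributed variables. Fix $c$ and Lipschitz functions $F$, so that all admissible vectors built from them lie in some $[a,b]^n$. Let $\tau^{(1)}$ and $\tau^{(12)}$ be built in the same way as $\tau$, from the sample without $x_1$ and without $x_1,x_2$.

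For $i,j\in\{1,2\}$, let $c_{ij}(\tau)$ be the conditional covariance of $f_i$ and $f_j$ given observations of $f_3,\dots,f_n$ with Gaussian noise of variances $\tau_3,\dots,\tau_n$. The leading $2\times2$ block of $P(\tau)$ is the inverse of $(c_{ij})+\diag(\tau_1,\tau_2)$. So $|P(\tau)_{12}|\le|c_{12}|/a^2$. Also $\partial c_{ij}/\partial\tau_l=w_{il}w_{jl}$, where the kriging weights satisfy $\sum_lw_{il}^2\le(V+1)/a$. So $c_{ij}$ is Lipschitz in $\tau$ for the maximum norm.

We prove, by induction on the number of steps, that
\begin{equation}\label{eq:ind}
\max_{j\ne1}|\tau_j-\tau_j^{(1)}|\prec n^{-1}\qquad\text{and}\qquad c_{12}(\tau)\prec n^{-1/2}.
\end{equation}
The first bound is trivial for a constant vector.

\emph{The first bound implies the second.} Using it twice, we may replace $\tau$ by $\tau^{(12)}$, which depends only on $x_3,\dots,x_n$. With $\Phi_j=\Phi(x_j)$,
\[
c_{12}(\tau^{(12)})=\Phi_1^\top\Sigma\,\Phi_2,\qquad\Sigma=\Big(I+\sum_{j\ge3}\Phi_j\Phi_j^\top/\tau_j^{(12)}\Big)^{-1}.
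\]
Let $S=\E\,\Phi_1\Phi_1^\top$, $\lambda=n^\epsilon$ and $R=\{\lambda I+(n-2)S\}^{-1/2}$. The matrices $R(S-\Phi_j\Phi_j^\top)R$, $j\ge3$, are independent and centered, with norm at most $C/\lambda$. The sum of their second moments has norm at most $C/\lambda$ and trace at most $Cn/\lambda^2$. The matrix Bernstein inequality with intrinsic dimension (Tropp, 2015, Ch.~7) shows that their sum has norm at most $\frac12$, except with probability at most $Cn\exp\{-\lambda/C\}$.

Off this exceptional event, $\lambda I+\sum_{j\ge3}\Phi_j\Phi_j^\top\succeq(n-2)S/2$. So $S\preceq(C\lambda/n)\Sigma^{-1}$, and
\[
\E\{(\Phi_1^\top\Sigma\,\Phi_2)^2\mid x_j,\ j\ne2\}=\Phi_1^\top\Sigma S\Sigma\,\Phi_1\le C\lambda/n .
\]
Now $\Phi_1^\top\Sigma\,\Phi_2$ is a polynomial of bounded degree in $x_2$. Under a log-concave law, the $L^q$ norm of a polynomial is at most its $L^2$ norm times a constant that depends only on $q$ and the degree (Carbery and Wright, 2001). On the exceptional event $|c_{12}|\le V+1$. This gives the second bound in~\eqref{eq:ind}.

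\emph{Both bounds imply the first bound at the next step.} We have $v_2(\tau)=c_{22}(\tau)-c_{12}(\tau)^2/\{c_{11}(\tau)+\tau_1\}$. The corresponding variance for the sample without $x_1$ is $c_{22}(\tau^{(1)})$. By~\eqref{eq:ind}, their difference is $\prec n^{-1}$. By exchangeability the same holds at every $j\ne1$, and $F$ is Lipschitz. This completes the induction.

It follows that $n^{-1}\sum_{i\ne j}P(\tau)_{ij}^4\prec n^{-1}$. By the Borel--Cantelli lemma this tends to zero almost surely, for each of the countably many choices of $c$ and $F$.
\end{proof}

\end{document}
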